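# THE PRICE OF PRECISION IN CONCAVE RECURSIONS FOR THE MINIMAL COST-TO-TIME RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a directed graph with $n$ nodes and positive transit times, and regard the minimal cost-to-time ratio of its cycles as a function of the arc costs. We study the computation of this function by a *concave recursion*: a fixed sequence of minima and nonnegative linear combinations, starting from affine functions of the costs. Such recursions detect negative cycles in $O(n^3)$ steps. When all transit times are equal, they find the ratio exactly in $O(n^4)$ steps.

We construct networks on which every concave recursion with precision $\varepsilon$ needs $\Omega(n^3\log(1/\varepsilon))$ steps, provided that $\varepsilon\le n^{-6}$ and $\log(1/\varepsilon)$ is polynomially bounded in $n$. This is the cost of Lawler's binary search, one cubic computation for each bit of the answer. The transit times lie within a factor of two of one another, and for all such networks we attain the bound, up to a constant, when $\varepsilon\le n^{-n}$.

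With larger transit times, an exact concave recursion can need $2^{\Omega(n^{1/6}\log n)}$ steps. The lower bounds do not apply to algorithms that branch or that subtract computed values.

## 1. Introduction

Consider a directed graph $G=(V,A)$ with $n$ nodes, no parallel arcs and at least one cycle. Each arc $a$ has a fixed transit time $t_a>0$ and a variable real cost $c_a$. Writing $c(C)$ and $t(C)$ for sums over the arcs of a directed cycle $C$, put

$$\rho(c)=\min_C \frac{c(C)}{t(C)}.$$

Lawler [12] treats negative cycles and minimal-cost cycles by shortest path recursions of $O(n^3)$ steps, whatever the size of the numbers. For equal transit times he gives an $O(n^4)$ recursion for $\rho$. For integer costs and times bounded by $\gamma$ and $\tau$ he turns to a search, which locates $\rho$ to within $1/n^2\tau^2$ in

$$O\big(n^3(\log n+\log\gamma+\log\tau)\big) \tag{1.1}$$

steps. This contrast raises two questions.

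*Exact Problem:* Is there a short recursion, of the same kind as the others, that yields $\rho$ for arbitrary transit times?

*Precision Problem:* If not, must a recursion spend on the order of $n^3$ new steps on every bit of $\rho$, or can work be shared among the bits?

We answer both for the concave recursions of Section 2. There is in general no short exact recursion (Corollary 9.3). For $\tau$ polynomially bounded in $n$, precision $\varepsilon\le n^{-6}$ can require

$$\Omega\big(n^3\min\{\tau,\ \log(1/\varepsilon)\}\big)$$

steps (Corollary 9.1). In the range of parameters given in Corollary 9.2, no concave recursion improves on (1.1) by more than a constant factor.

We first show that a damped form of Lawler's search is a concave recursion. For times within a factor of two and $\varepsilon\le n^{-n}$, it can be made to run in $O(n^3)$ steps per bit. The lower bound occupies Sections 5 through 8.

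**Remark:**

(1.2) The binary search of [12] branches on the outcome of each test, so it is not itself a concave recursion. With branching and subtraction one can do better than our lower bound. There are strongly polynomial algorithms [2, 13], and negative cycle tests in nearly linear time for integer data [1]. Our result says that such gains cannot be obtained within the class to which the Bellman-Ford and Floyd-Warshall equations belong.

## 2. Concave Recursions

A *concave recursion* of length $s$ is a list $f_1,\dots,f_s$ of functions of $c\in\mathbb R^A$. Each step $g$ has one of three forms, where $h,h'<g$ are called its *predecessors*:

- an *affine step*, in which $f_g$ is any affine function of $c$;
- a *sum step*, $f_g=\alpha f_h+\beta f_{h'}$ with constants $\alpha,\beta\ge0$;
- a *minimum step*, $f_g=\min\{f_h,f_{h'}\}$.

The list and its real constants may depend in any way on the graph, the transit times and the desired precision. The recursion has *precision* $\varepsilon$ if

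$$|f_s(c)-\rho(c)|\le\varepsilon\quad\text{whenever } |c_a|\le t_a \text{ for all } a. \tag{2.1}$$

For such costs $\rho$ ranges over $[-1,1]$. Multiplying all times and costs by one positive constant does not change the problem.

The Bellman-Ford, Yen and Floyd-Warshall equations are concave recursions, once infinite entries are deleted. So is the equal-time method of [12, Remark 8.2].

**Remarks:**

(2.2) Apart from a change of sign and the free choice of affine steps, these are the scalar tropical circuits of Hertrich and Stargalla [6], whose work is the closest to ours. They prove exponential bounds for the exact computation of optimal assignments and directed spanning trees, extending Jerrum and Snir [7], and they ask for bounds on approximate computation. Jukna and Seiwert [8] treat approximation factors for circuits without scalars.

(2.3) Hertrich and Loho [5] obtain exact and approximate bounds from the size of linear programming formulations. That method gives nothing beyond $O(n^2)$ here, because $\rho(c)$ is the minimum of $c\cdot x$ over the nonnegative circulations $x$ with $t\cdot x=1$.

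(2.4) Cubic bounds obtained by charging additions to triples of indices go back to Kerr [10]; see also [7]. Our task is to show that this charge recurs for every bit.

## 3. A Damped Search

Suppose an earlier step has produced a function $\lambda$ with $\rho\le\lambda\le1$ on the costs in (2.1). Initially $\lambda=1$. For a walk $W$ and a number $D\ge t(W)$, define the *padded cost*

$$c(W)+(D-t(W))\lambda.$$

A *table of duration* $D$ is an $n\times n$ array whose $(u,v)$ entry is the least padded cost over some finite set of walks from $u$ to $v$, each of time at most $D$. These sets do not depend on $c$, and on the diagonal they contain the empty walk. We say the table *covers* the walks in them. An entry that covers no walk is omitted.

The following operations use only the steps allowed in Section 2.

- The *arc table* of duration $D$, covering all arcs of time at most $D$, takes $O(n^2)$ steps.
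- A table is lengthened to duration $D'>D$ by adding $(D'-D)\lambda$ to each entry.
- The $(\min,+)$ product of two tables covers the concatenations of their walks, and the durations add. One row or column of it takes $O(n^2)$ steps.

**Lemma 3.1**

A diagonal entry of a table of duration $D>0$, divided by $D$, lies between $\rho$ and $\lambda$. If the entry covers an optimal cycle $C$, the quotient is at most $\rho+(1-t(C)/D)(\lambda-\rho)$.

*Proof.* A closed walk $W$ has $c(W)\ge\rho\,t(W)$, so its padded cost is at least $\rho D$. The empty walk has padded cost $\lambda D$, and $C$ has padded cost $\rho\,t(C)+(D-t(C))\lambda$. ∎

A *round* computes some of these quotients and replaces $\lambda$ by the least of them.

**Theorem 3.2**

Let $0<\varepsilon\le1/2$. If the transit times lie within a factor of two, some concave recursion of length $O(n^3\log n\,\log(1/\varepsilon))$ has precision $\varepsilon$. For arbitrary integer times in $[1,\tau]$, length $O(n^3\log^2(n\tau)\log(1/\varepsilon))$ suffices.

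*Proof.* In the first case scale the times into $[1,2]$. Squaring the arc table of duration 2 a total of $j$ times gives duration $2^{j+1}$ and covers every walk with at most $2^j$ arcs. Use the diagonals for all $j\le\lceil\log_2 n\rceil$. One of them covers an optimal cycle with $t(C)/D\ge1/4$. Hence $O(\log(1/\varepsilon))$ rounds suffice.

In the second case let $T_0$ have duration zero. Let $T_j$ be the product of $T_{j-1}$, the arc table of duration $2^j$, and $T_{j-1}$ again. Its duration is $j2^j$. It covers every walk of time less than $2^j$, as one sees by splitting the walk after its longest prefix of time less than $2^{j-1}$. If $2^{j-1}\le t(C)<2^j$, then $t(C)/D\ge1/(2j)$. Thus a round needs $O(\log(n\tau))$ products, and $O(\log(n\tau)\log(1/\varepsilon))$ rounds suffice. ∎

**Remark:**

(3.1) The update is a damped version of Dinkelbach's iteration [4] and of the monotonic search in [12]. Padding to a common duration is akin to Schweitzer's transformation [14]. Splitting a walk at half its time appears in [12, Section 9], and repeated squaring is used to approximate cycle means in [3].

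## 4. Improvement of the Damped Search

At high precision the factor $\log n$ can be removed. We compute only a random selection of rows and columns, a device of Ullman and Yannakakis [15].

**Theorem 4.1**

Let $0<\varepsilon\le 1/2$. If the transit times lie within a factor of two, some concave recursion of length $O(n^3(\log(1/\varepsilon)+n\log n))$ has precision $\varepsilon$.

*Proof.* Scale the times into $[1,2]$. We describe a random round of expected length $O(n^3)$. For each fixed cycle $C$, with probability at least $1/4$, it computes a diagonal entry of duration at most $18\,t(C)$ that covers $C$. Call this event a *success* for $C$.

*The tables.* Put $r_0=16$ and $r_{j+1}=r_j^4$. Eight squarings give a table $B_0$ of duration $D_0=2r_0^2$ covering all walks with at most $r_0^2$ arcs.

Given $B_j$, write $r=r_j$. Make each node a *hub* of level $j+1$, independently, with probability $17r^{-7}\ln r$. The table $B_{j+1}$ has duration $D_{j+1}=(r^6+2r^5)D_j$. In the rows and columns of the hubs it agrees with the $(r^6+2r^5)$-th power of $B_j$. Elsewhere it is $B_j$ lengthened. Every $B_j$ covers all single arcs, and

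$$D_j\le 2r_j^2\prod_i(1+2/r_i)\le3r_j^2.$$

The expected work for $B_{j+1}$ is $O(n^2+n^3(\ln r)/r)$. All tables $B_j$ with $r_j\le n$ therefore take $O(n^3)$ expected steps together.

*Good paths.* Call every path of $r_0^2$ arcs *good*. With $r=r_j$, cut a path of $r_{j+1}^2$ arcs into $r^6$ blocks of $r^2$ arcs. Call it good if both of the following hold:

- at most $6r^2$ of its blocks are not good;
- some arc in its middle $r^5$ blocks leaves a hub of level $j+1$.

Goodness depends only on the choices made at the tails of the arcs, so the blocks are independent.

By induction, a path of $r_j^2$ arcs fails to be good with probability at most $r_j^{-4}$. Indeed, at the next level the expected number of bad blocks is at most $r^2$. The first condition then fails with probability at most $2^{-6r^2}$, by Chernoff's bound. The second fails with probability at most $r^{-17}$. The sum is at most $r^{-16}$.

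Also by induction, a good path of $r_j^2$ arcs is a concatenation of two walks covered by $B_j$. For at the next level, the part on either side of the hub is a concatenation of at most

$$(r^6+r^5)+(6r^2+1)r^2\le r^6+2r^5$$

walks covered by $B_j$. Here we use two walks for each whole good block and take the remaining arcs singly.

*Closing the cycles.* Sixteen squarings, as in Theorem 3.2, deal with cycles of at most $2^{16}$ arcs. For each power of two $L$ with $2^{16}\le L\le n$, take the largest $j$ with $r_j^4\le L$, and write $r=r_j$. Choose each node independently with probability $1/L$, and compute its row in the $(6L/r^2)$-th power of $B_j$. The duration is at most $18L$ and the expected work is $O(n^3/r^2)$. Each $j$ serves $O(\log r_j)$ values of $L$, so the total is $O(n^3)$.

Let $C$ have at least $L$ and fewer than $2L$ arcs. With probability at least $1/2$ it contains a chosen node. Starting there, cut $C$ into blocks of $r^2$ arcs and a remainder of fewer than $r^2\le L/r^2$ arcs. The bad blocks contain at most $2L/r^4$ arcs in expectation, hence at most $L/r^2$ with probability at least $1/2$. In that case $C$ is a concatenation of at most $6L/r^2$ walks covered by $B_j$, which is a success.

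*Fixing the choices.* In $R$ independent rounds, a given cycle has fewer than $R/8$ successes with probability at most $e^{-R/32}$. There are fewer than $(n+1)^n$ cycles. For a suitable $R=O(\log(1/\varepsilon)+n\log n)$, some outcome therefore has length $O(Rn^3)$ and gives every cycle at least $R/8$ successes. By Lemma 3.1 its error is at most $2(17/18)^{R/8}\le\varepsilon$. ∎

## 5. A Layered Network

Choose positive integers $q,N,M$ and put

$$\ell=q(2q+3),\qquad k=4\ell+1.$$

We require $N\ge36k^2$ and $M\le N^q$.

The network $H(q,N,M)$ has layers $1,\dots,k$, each with $N$ nodes numbered $0,\dots,N-1$. Thus $n=kN$. There is an arc from every node of layer $i$ to every node of layer $i+1$, where layer $k+1$ means layer 1. An arc leaving node $j$ of layer $i$ has time

$$1+\frac{(j\,N^{\,i\bmod q})\bmod M}{M}. \tag{5.1}$$

All times lie in $[1,2)$ and become integers when multiplied by $M$.

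**Theorem 5.1**

Let $0\le\varepsilon\le n^{-6}$. Every concave recursion with precision $\varepsilon$ for $H(q,N,M)$ has length

$$s\ \ge\ \Big(\frac N{6k}\Big)^3\ \frac{\min\{M,\ \ln(1/\varepsilon)\}}{18\ln(400k)}.$$

For $\varepsilon=0$ the minimum is read as $M$. That case follows from the others, so we assume $\varepsilon>0$.

The plan is as follows. A *tour* is a cycle with exactly one node in each layer. For a random tour, we measure the weight that each step places on a majority of the tour's arcs, relative to the error of that step. At the output this quotient is $\Omega(1/(kn^2\varepsilon))$. A step can increase it only additively, unless the tour passes through three nodes specified in advance. Even then, the irregular transit times usually limit the gain to a factor of order $k$.

## 6. Profile and Defect of a Step

Fix a tour $C$, with node $v_i$ in layer $i$ and arcs $a_i=(v_i,v_{i+1})$, indices being cyclic. Let $c^C$ equal $0$ on $C$ and $1/2$ on all other arcs.

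At each minimum step *select* a predecessor of least value at $c^C$. Replacing each minimum by its selected predecessor turns $f_g$ into an affine function $\phi_g$, with gradient $x_g$. (This is a trace in the sense of [6].) The difference $\Delta_g=\phi_g-f_g$ is nonnegative everywhere and vanishes at $c^C$.

Let $u_a$ be the unit vector of arc $a$. Let $p_v$ equal $+1$ on arcs leaving $v$, $-1$ on arcs entering $v$, and $0$ elsewhere. The *test vectors* for $C$ are $t$, all the $p_v$, and the $u_a$ with $a\notin C$. The *defect* of step $g$ is

$$E_g=\sum_{\text{test vectors } c}\big(\Delta_g(c)+\Delta_g(0)\big).$$

The following quantities do not depend on $C$:

$$\begin{aligned}
z_g(a)&=f_g(u_a)-f_g(0) &&(a\in A),\\
m_g&=f_g(t)-f_g(0)-z_g\cdot t,\\
d_g(v)&=f_g(p_v)-f_g(0)-z_g\cdot p_v &&(v\in V).
\end{aligned}$$

The *profile* $y_g\in\mathbb R^k$ has coordinates $y_{g,i}=x_g(a_i)-z_g(a_i)$. Subtracting $z_g$ is a local version of the normalization in [5, Proposition 3.2].

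The definitions give at once

$$\begin{array}{ll}
\text{affine step:} & y_g=0,\quad E_g=0;\\
\text{sum step:} & y_g=\alpha y_h+\beta y_{h'},\quad E_g=\alpha E_h+\beta E_{h'};\\
\text{minimum step, } h \text{ selected:} & y_{g,i}=y_{h,i}+z_h(a_i)-z_g(a_i),\quad E_g\ge E_h.
\end{array} \tag{6.1}$$

The next lemma says that, up to the defect, a profile is a nonnegative flow along $C$ whose total time and node imbalances were fixed before $C$ was chosen.

**Lemma 6.1**

For every step, with the subscript $g$ omitted:

(i) $|x(a)-z(a)|\le E$ for $a\notin C$;

(ii) $y_i\ge-E$;

(iii) $\big|\sum_i y_i\,t_{a_i}-m\big|\le2E$;

(iv) $|y_i-y_{i-1}-d(v_i)|\le E$, and $|d(v)|\le E$ for $v\notin C$.

*Proof.* For every $c$ we have $x\cdot c-(f(c)-f(0))=\Delta(c)-\Delta(0)$. In particular

$$x(a)-z(a)=\Delta(u_a)-\Delta(0), \tag{6.2}$$

which gives (i) and (ii). Likewise

$$(x-z)\cdot t-m=\Delta(t)-\Delta(0),\qquad (x-z)\cdot p_v-d(v)=\Delta(p_v)-\Delta(0).$$

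Move the terms of arcs outside $C$ to the right and bound them by (6.2). Their coefficients have absolute value at most 2 in the first equation and at most 1 in the second. This gives (iii) and (iv). ∎

**Lemma 6.2**

At the output, $E_s\le20n^2\varepsilon$ and every coordinate of $y_s$ is at least $1/(4k)$.

*Proof.* Consider the cone of vectors $\theta t+\sum_v\pi_vp_v+w$, where $\theta$ and the $\pi_v$ are real, $w\ge0$, and $w$ vanishes on $C$. Each $p_v$ sums to zero around every cycle. Hence $C$ is optimal throughout this cone, and $\rho$ agrees there with the linear function $c(C)/t(C)$.

Let $c$ be a test vector or $0$, and put $c'=(5c^C-c)/4$. The vectors $c$, $c'$ and $c^C$ lie in the cone and satisfy the bounds in (2.1). Therefore

$$\phi_s(c)=5\phi_s(c^C)-4\phi_s(c')\le5f_s(c^C)-4f_s(c')\le\rho(c)+9\varepsilon.$$

So $\Delta_s(c)\le10\varepsilon$. There are at most $n^2$ test vectors, whence $E_s\le\delta:=20n^2\varepsilon$.

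Next, $\rho(t)=1$, and $\rho$ vanishes at $0$, at every $u_a$ and at every $p_v$. Thus $|z_s(a)|\le2\varepsilon$, $|m_s-1|\le\delta$ and $|d_s(v)|\le\delta$. By Lemma 6.1(iii), some coordinate of $y_s$ is at least $(1-3\delta)/(2k)$. By (iv), consecutive coordinates differ by at most $2\delta$. Since $\delta\le20n^{-4}$, every coordinate is at least $(1-3\delta)/(2k)-2k\delta\ge1/(4k)$. ∎

## 7. Growth of the Median

For $y\in\mathbb R^k$ let $\mu(y)$ be the $(2\ell+1)$-th largest coordinate, which is the median. Let $\nu(y)$ be the $(\ell+1)$-th largest. At most $\ell$ coordinates exceed $\nu(y)$, so

$$\mu(y+y')\le\nu(y)+\nu(y'). \tag{7.1}$$

Fix a sum or minimum step $g$. For each of its predecessors $h$ and each layer $i$, *mark*

- one node of layer $i$ that maximizes $|d_h|$, and
- both ends of one arc from layer $i$ to layer $i+1$ that maximizes $|z_h-z_g|$.

The marks depend on $g$ but not on $C$, and there are at most six in each layer. Layer $i$ is *hit* at step $g$ if $v_i$ is marked. We need two facts.

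First, if layer $i$ is not hit, then for each predecessor $h$

$$|y_{h,i}-y_{h,i-1}|\le2E_h. \tag{7.2}$$

For the marked maximizer of $|d_h|$ lies outside $C$. Lemma 6.1(iv) then gives $|d_h(v_i)|\le E_h$, and with it (7.2).

Second, suppose $g$ is a minimum step with $h$ selected, and layers $i$ and $i+1$ are not both hit. Then

$$|y_{g,i}-y_{h,i}|\le2E_g. \tag{7.3}$$

For the maximizing arc $a$ lies outside $C$. Since $x_g=x_h$, Lemma 6.1(i) gives $|z_h(a)-z_g(a)|\le E_h+E_g\le 2E_g$. The same bound holds at $a_i$ by maximality.

**Lemma 7.1**

Suppose $K\ge0$ and $\mu(y_h)\le KE_h$ for both predecessors $h$ of $g$. If at most two layers are hit, then $\mu(y_g)\le(K+2k)E_g$.

*Proof.* Cut $C$ at two nodes, chosen to include those in the hit layers. One of the two resulting paths, $J$, has at least $2\ell+1$ arcs. None of its interior nodes is marked.

For each predecessor $h$, some coordinate of $y_h$ on $J$ is at most $\mu(y_h)$. By (7.2), all its coordinates on $J$ are at most $(K+2k-2)E_h$. Every arc of $J$ has an interior end, so (6.1) and (7.3) show that $y_g$ is at most $(K+2k)E_g$ on $J$. As $J$ contains a majority of the arcs, the median obeys the same bound. ∎

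When more layers are hit, we compare the profile of each predecessor $h$ with a step function. Put

$$Y_i=\sum_{2\le j\le i,\ j\text{ hit}}d_h(v_j),\qquad \hat y_i=Y_i-\min_{1\le j\le k}Y_j\qquad(1\le i\le k).$$

Form the quotient

$$\frac{\nu(\hat y)}{\big|\sum_i\hat y_i\,t_{a_i}-m_h\big|}, \tag{7.4}$$

reading $0/0$ as $0$ and any other division by zero as $\infty$. Let $\Gamma_g$ be the largest of 1 and the two quotients belonging to the predecessors of $g$. It is large only when the time of a widely spread flow nearly equals a prescribed number.

**Lemma 7.2**

Suppose $K\ge2k$ and $\mu(y_h)\le KE_h$ for both predecessors $h$ of $g$. If at most $2q+2$ layers are hit and $\Gamma_g$ is finite, then $\mu(y_g)\le6k\,\Gamma_gKE_g$.

*Proof.* Fix a predecessor $h$ and let $\eta_i=y_{h,i}-\hat y_i$. By Lemma 6.1(iv) at hit layers, and by (7.2) at the others, $|\eta_i-\eta_{i-1}|\le2E_h$ for $2\le i\le k$.

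At an index where $\hat y$ vanishes, $\eta_i\ge-E_h$ by Lemma 6.1(ii). At an index where $y_h$ is least, $\eta_i\le\mu(y_h)\le KE_h$. Consequently

$$|\eta_i|\le(K+2k)E_h\le2KE_h\quad\text{for all } i.$$

By Lemma 6.1(iii), the denominator in (7.4) is at most $(4kK+2)E_h$. Hence

$$\nu(y_h)\le\nu(\hat y)+2KE_h\le\Gamma_g(4kK+2)E_h+2KE_h\le5k\,\Gamma_gKE_h.$$

For a sum step the lemma now follows from (6.1) and (7.1). For a minimum step with $h$ selected, (7.3) shows that at most $2q+2\le\ell$ coordinates of $y_g-y_h$ exceed $2E_g$. So (7.1) gives $\mu(y_g)\le\nu(y_h)+2E_g\le6k\,\Gamma_gKE_g$. ∎

## 8. Length of the Recursion

Now choose the nodes $v_1,\dots,v_k$ independently and uniformly from their layers.

**Lemma 8.1**

Fix a sum or minimum step $g$. Condition on the set of hit layers and on the nodes of $C$ in them. If at most $2q+2$ layers are hit, then

$$\Pr[\Gamma_g>\xi]\le24/\xi\qquad(1\le\xi\le M).$$

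*Proof.* Fix a predecessor $h$. The conditioning determines $\hat y$. The remaining nodes are independent, each uniform on at least $N-6$ choices. We may assume $\nu(\hat y)>0$, since otherwise (7.4) is zero.

Cut the sequence $1,\dots,k$ just before each hit index. This gives at most $2q+3$ runs, and $\hat y$ is constant on each. At least $q(2q+3)+1$ coordinates are at least $\nu(\hat y)$. So some run has at least $q+1$ indices and a value $w\ge\nu(\hat y)$. That run contains $q$ consecutive layers that are not hit.

Condition further on the nodes in all other layers. By (5.1),

$$\sum_i\hat y_i\,t_{a_i}=\text{constant}+wZ/M,$$

where $Z$ is an integer congruent modulo $M$ to $U=\sum_i j_iN^{\,i\bmod q}$. This last sum is over the $q$ layers, and $j_i$ is the number of the node $v_i$.

The $j_i$ are the base-$N$ digits of $U$. So $U$ takes each value in $[0,N^q)$ with probability at most $(N-6)^{-q}\le2N^{-q}$. A residue class modulo $M$ contains at most $2N^q/M$ of these values. Hence $Z$ takes any one value with probability at most $4/M$.

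If (7.4) exceeds $\xi$, then $Z$ lies in a fixed interval of length at most $2M/\xi$, which contains at most $3M/\xi$ integers. This has probability at most $12/\xi$. Adding the bounds for the two predecessors proves the lemma. ∎

**Proof of Theorem 5.1.** Put $\sigma=6k/N$ and $P=s\sigma^3$. We must show that

$$P\ge\frac{\min\{M,\ln(1/\varepsilon)\}}{18\ln(400k)}.$$

This holds if $P\ge M/75$, so assume $P<M/75$.

At a given step, $j$ or more layers are hit with probability at most $\binom kj(6/N)^j\le\sigma^j$. Call a sum or minimum step *critical* if at least three layers are hit. The expected number of critical steps is at most $P$.

Call the tour *exceptional* if some step has at least $2q+3$ hit layers, or some critical step has $\Gamma_g>M$. Since $\sigma^2\le1/N$, we have $\sigma^{2q+3}\le\sigma^3/M$. Together with Lemma 8.1, this bounds the probability of an exceptional tour by

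$$P/M+24P/M<1/3.$$

Let $X$ be the sum of $\ln(6k\min\{\Gamma_g,M\})$ over the critical steps with at most $2q+2$ hit layers. Under the conditioning of Lemma 8.1, the expectation of $\ln\min\{\Gamma_g,M\}$ is at most

$$\int_1^\infty\min\{1,24/\xi\}\,\frac{d\xi}{\xi}=1+\ln24.$$

Thus $X$ is nonnegative and has expectation at most $P\ln(400k)$. By Markov's inequality, some tour that is not exceptional has $X\le2P\ln(400k)$. Fix such a tour, and define

$$K_g=2kg\prod_{g'\le g,\ g'\text{ critical}}6k\,\Gamma_{g'}.$$

We claim that $\mu(y_g)\le K_gE_g$ for all $g$. For an affine step both sides vanish. For any other step, the predecessors satisfy the inequality with $K=K_{g-1}\ge2k$, by induction. Lemma 7.2 then proves the claim if $g$ is critical, and Lemma 7.1 proves it otherwise.

At the output, Lemma 6.2 gives

$$\frac1{4k}\le2ks\,e^X\cdot20n^2\varepsilon.$$

Since $160k^2n^2s\le Pn^5$ and $\varepsilon\le n^{-6}$, it follows that

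$$\ln(1/\varepsilon)\le5\ln n+\ln P+2P\ln(400k)\le\tfrac56\ln(1/\varepsilon)+3P\ln(400k).$$

Therefore $P\ge\ln(1/\varepsilon)/(18\ln(400k))$. ∎

## 9. Complexity of the Ratio Problem

In the first two corollaries $b$ is a fixed positive integer and $n$ is sufficiently large. The implied constants depend only on $b$.

**Corollary 9.1**

For each integer $\tau$ with $2\le\tau\le n^b$ there is a network with at most $n$ nodes, whose times are integers at most $\tau$ and within a factor of two, with the following property. For every $\varepsilon\in[0,n^{-6}]$, a concave recursion with precision $\varepsilon$ has length $\Omega(n^3\min\{\tau,\log(1/\varepsilon)\})$.

*Proof.* Apply Theorem 5.1 with $q=b+1$, $N=\lfloor n/k\rfloor$ and $M=\lfloor\tau/2\rfloor$, and multiply the times by $M$. ∎

Taking $\tau=n^b$ and comparing with Theorem 4.1, we find that the worst-case length, over networks whose times lie within a factor of two, is

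$$\Theta\big(n^3\log(1/\varepsilon)\big)\qquad\text{for } n\log n\le\log(1/\varepsilon)\le n^b.$$

For $6\log n\le\log(1/\varepsilon)<n\log n$, Theorem 3.2 leaves a gap of a factor $O(\log n)$.

**Corollary 9.2**

Let $\gamma\ge1$ and $\tau\ge n^4$ be integers with $\log(\gamma\tau)\le\min\{\tau,n^b\}$. There is a network with at most $n$ nodes and positive integer times at most $\tau$ with the following property. Every concave recursion that is within $1/n^2\tau^2$ of $\rho$ for all real costs $|c_a|\le\gamma$ has length

$$\Omega\big(n^3(\log n+\log\gamma+\log\tau)\big).$$

If $\gamma\ge8\tau$, it is enough to assume this accuracy for integer costs.

*Proof.* Use the network of Corollary 9.1 with time bound $\min\{\tau,n^b\}$, and let $F$ be the output of the recursion. Then $(\tau/\gamma)F(\gamma c/\tau)$ has precision $1/(\gamma n^2\tau)\le n^{-6}$. The length is therefore $\Omega(n^3\log(\gamma\tau))$, which is the stated bound since $\tau\ge n^4$.

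For the last assertion, note that the proof of Theorem 5.1 uses (2.1) only at the vectors named in Lemma 6.2. Their entries are multiples of $1/(8M)$ and have absolute value at most 2. Let $\Lambda$ be the largest multiple of $8M$ with $2\Lambda\le\gamma$, so that $\Lambda\ge\gamma/4$. At each of these vectors, $\Lambda c$ is integral and bounded by $\gamma$. There $(M/\Lambda)F(\Lambda c)$ approximates the ratio for $H(q,N,M)$ to within $2/(\gamma n^2\tau)\le n^{-6}$, and the same bound follows. ∎

**Corollary 9.3**

For infinitely many $n$ there is an $n$-node network, with positive integer times of $O(n^{1/6}\log n)$ bits, on which every concave recursion that computes $\rho$ exactly has length $2^{\Omega(n^{1/6}\log n)}$.

*Proof.* Take $N=36k^2$ and $M=N^q$. Then $n=36k^3=\Theta(q^6)$, and Theorem 5.1 with $\varepsilon=0$ gives $s\ge M$. ∎

**Remarks:**

(9.1) The term $\tau$ in Corollary 9.1 cannot be dropped. As in [12, Section 9], one can tabulate the least cost of a closed walk for each exact time up to $n\tau$, divide by that time, and minimize. This is an exact concave recursion of length $O(n^4\tau)$.

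(9.2) For a fixed graph, the polytopes in Remark (2.3) belonging to different positive $t$ are projectively equivalent, being sections of one cone. Equal times admit an exact recursion of length $O(n^4)$. By Corollary 9.3, a projective map can thus raise the size of scalar tropical circuits from polynomial to $2^{n^{\Omega(1)}}$. The same holds for the rank-two input-convex networks of [5, 6]: after a change of sign, a network with $j$ neurons is a concave recursion of length $O(j^2)$.

(9.3) Karp's formula [9] for equal times has no branching, but it uses subtraction and a maximum. Our proof needs $\Delta_g\ge0$ and says nothing about such formulas. We do not know whether formulas or circuits of that more general kind, of polynomial size, exist for arbitrary transit times. For integer times of polynomial bit length, this is an instance of a question left open by Kolman, Koreček and Tiwary [11].
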